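\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\Sph}{\mathbb{S}}
\newcommand{\PZ}{\Phi_{\mathrm{Z}}}
\newcommand{\PLP}[1]{\Phi_{\mathrm{LP},#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Kent-like normalizing flows on the sphere: a short proof along meridians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A von Mises-Fisher vector on the sphere $\Sph^{D-1}$, $D\ge2$, with concentration $\kappa>0$ can be stretched by factors $\sigma_i$ across its mean direction and then renormalized. Gl\"usenkamp realized this as a ``Kent-like'' normalizing flow. He showed that its density has one maximum and one minimum if $D/(\kappa+D)<\sigma_i^2<(\kappa+D)/D$, and that it approaches a Gaussian in tangent space if $\kappa\to\infty$ and $\sigma_i^2/\kappa\to0$. We give a short, self-contained proof, which includes the construction of the flow as a global diffeomorphism. The idea is to regard the density as a function of the point before stretching. The first claim then becomes a one-line inequality along a meridian. The second follows from an exact formula, and for fixed $D$ it holds in total variation. The meridian calculation also gives the exact range of the $\sigma_i$ for which there is just one local maximum and one local minimum.
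\end{abstract}

\section{Introduction}

Normalizing flows describe a probability distribution as the image of a simple one under a diffeomorphism \cite{flows}. For directional data, such as source positions on the sky, the diffeomorphism acts on a sphere \cite{rezende}. A basic need in this setting is a flow that plays the role of the multivariate Gaussian, with one peak and an adjustable width along each axis.

Gl\"usenkamp \cite{zlp} builds such a flow from two maps. The ``Fisher zoom'' turns the uniform distribution into the von Mises-Fisher (vMF) distribution, and the ``linear-project'' step applies a matrix and renormalizes. Their compositions are called zoom-linear-project (ZLP) flows. The main result, Theorem 3.5 of \cite{zlp}, concerns a zoom followed by a diagonal matrix. Under explicit bounds on the diagonal entries, the density has a single maximum and a single minimum. It has a Gaussian limit when the concentration grows and dominates the squared entries. The flow itself is supplied by Theorem 3.2 of \cite{zlp}, which constructs the zoom in every dimension.

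Below we prove both theorems in full, using no lemma of \cite{zlp}. The main simplification is the choice of variable. In terms of the output point, the density has the square root of a quadratic form inside an exponential. In terms of the point $x$ between the two steps, it is a constant times
\[
 e^{\kappa x_D}\,|Sx|^D ,
\]
where $S$ is the diagonal matrix. On each meridian the whole matrix enters through one number, so a single derivative in one variable settles the shape of the density in all dimensions. The proofs need no Jacobian matrices, differential equations, Hessians or asymptotics of special functions. Section~\ref{sec:flows} contains the statements, Section~\ref{sec:related} discusses earlier work, and the appendix contains the proofs.

\section{The von Mises-Fisher, Kent and Angular Gaussian Distributions}

Throughout, $D\ge2$, $\kappa>0$ and $m=(D-1)/2$. We write $\omega$ for surface measure on $\Sph^{D-1}\subset\mathbb{R}^D$, and $e_D=(0,\dots,0,1)$ for the north pole. The vMF distribution with mean direction $e_D$ has density
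\begin{equation}\label{eq:vmf}
 c_\kappa\,e^{\kappa x_D},\qquad 1/c_\kappa=\int e^{\kappa x_D}\,d\omega(x).
\end{equation}
Its contours are rotationally symmetric. The Kent distribution \cite{kent} obtains oval contours by adding a quadratic form to the exponent. The central angular Gaussian \cite{tyler} obtains them by applying a matrix to a uniform direction and renormalizing, but it takes equal values at antipodal points. The Kent-like flow applies this second mechanism to a vMF direction.

All calculations use the tangent-normal decomposition \cite{mardiajupp}
\begin{equation}\label{eq:coords}
 x(w,t)=\bigl(\sqrt{1-t^2}\,w,\;t\bigr),\qquad d\omega=(1-t^2)^{m-1}\,dt\,dw ,
\end{equation}
with height $t\in[-1,1]$ and $w\in\Sph^{D-2}$. Here $dw$ is surface measure, or counting measure on $\{\pm1\}$ if $D=2$. A \emph{meridian} is a curve $t\mapsto x(w,t)$ with $w$ fixed.

\section{Normalizing flows on the sphere}
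\label{sec:flows}

The density \emph{generated} by a diffeomorphism $\Phi$ of the sphere is the density of $\Phi(X)$ for uniform $X$. The change-of-variable formula gives a continuous version of it, and a measure has at most one continuous density with respect to $\omega$. It therefore suffices to identify the image measure, which can be done without differentiating $\Phi$.

\subsection{``Fisher zoom'' - matching the heights}

Let
\begin{equation}\label{eq:cdf}
 F_\kappa(t)=\frac1{N_\kappa}\int_{-1}^t e^{\kappa s}(1-s^2)^{m-1}\,ds,\qquad U=F_0,
\end{equation}
with $N_\kappa$ chosen so that $F_\kappa(1)=1$. These are the functions used in \cite{zlp}. There $U$ is written as the regularized incomplete beta function $I_{(1+t)/2}(m,m)$, and $N_\kappa$ in the Bessel form $\sqrt\pi\,\Gamma(m)(2/\kappa)^{D/2-1}I_{D/2-1}(\kappa)$ \cite[eq.~10.32.2]{dlmf}. We need neither expression.

\begin{theorem}[The vMF flow in every dimension; Theorem 3.2 of \cite{zlp}]\label{thm:zoom}
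Let $h=F_\kappa^{-1}\circ U$. The map $\PZ\colon x(w,t)\mapsto x(w,h(t))$ is a $C^\infty$ diffeomorphism of the whole sphere $\Sph^{D-1}$, and it generates the vMF density \eqref{eq:vmf}.
\end{theorem}

The proof is in Appendix~\ref{app:zoom}. The statement about the density is inverse transform sampling of the height. Only smoothness at the two poles needs an argument.

\subsection{``linear-project'' - stretching a star body}

For an invertible matrix $A$, put $\PLP{A}(x)=Ax/|Ax|$. This is a diffeomorphism of the sphere, with inverse $\PLP{A^{-1}}$.

\begin{proposition}[Density after a linear-project step]\label{prop:lp}
If $X$ has a positive continuous density $q$ on $\Sph^{D-1}$, then $\PLP{A}(X)$ has the density $p$ given by
\begin{equation}\label{eq:lp}
 p\bigl(\PLP{A}(x)\bigr)=\frac{q(x)\,|Ax|^D}{|\det A|}.
\end{equation}
\end{proposition}

This formula is classical. Appendix~\ref{app:lp} derives it from the fact that $A$ multiplies volumes by $|\det A|$.

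\subsection{ZLP - the Kent-like combination}

Let $S=\operatorname{diag}(\sigma_1,\dots,\sigma_{D-1},1)$ with all $\sigma_i>0$, and let $\Phi_{\mathrm R}$ be a rotation. The Kent-like flow is
\[
 \Phi_K=\Phi_{\mathrm R}\circ\PLP{S}\circ\PZ ,
\]
and $p$ denotes the density it generates. We express output points in the rotated frame, so that $\Phi_{\mathrm R}$ drops out. Theorem~\ref{thm:zoom} and Proposition~\ref{prop:lp} then give
\begin{equation}\label{eq:key}
 f(x):=p\bigl(\PLP{S}(x)\bigr)=\frac{c_\kappa}{\det S}\;e^{\kappa x_D}\,|Sx|^D .
\end{equation}
The first $D-1$ coordinates of a point are its orthogonal projection onto the tangent space at $e_D$.

\begin{theorem}[Shape and limit of the Kent-like flow; Theorem 3.5 of \cite{zlp}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that
\begin{equation}\label{eq:range}
 \frac{D}{\kappa+D}<\sigma_i^2<\frac{\kappa+D}{D}\qquad\text{for all }i.
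\end{equation}
Then $p$ increases strictly along every meridian. Its only critical points are its maximum at $e_D$ and its minimum at $-e_D$.

\item[(b)] Fix $D$ and let $\kappa\to\infty$. The $\sigma_i$ may depend on $\kappa$, provided that $\tau_i:=\sigma_i/\sqrt\kappa\to0$ for all $i$. Let $y(z)$ be the point of the upper hemisphere with $y_i=\tau_iz_i$ for $i<D$. Then
\begin{equation}\label{eq:limit}
 \tau_1\cdots\tau_{D-1}\;p\bigl(y(z)\bigr)\longrightarrow\varphi(z):=(2\pi)^{-m}e^{-|z|^2/2}
\end{equation}
uniformly for $z$ in bounded subsets of $\mathbb{R}^{D-1}$. Moreover, if $Y$ has density $p$, the total variation distance between the law of $(Y_1,\dots,Y_{D-1})$ and $\mathcal N\bigl(0,\operatorname{diag}(\tau_1^2,\dots,\tau_{D-1}^2)\bigr)$ tends to zero.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (a) comes from differentiating \eqref{eq:key} in the height, and part (b) from evaluating it at the preimage of $y(z)$. Part (b) does not require \eqref{eq:range}. The derivative used in (a) has the sign of a polynomial of degree at most two, so it also determines the best possible constraint.

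\begin{corollary}[Exact parameter range]\label{cor:sharp}
Put $\lambda=\kappa/D$ and
\[
 \ell=\begin{cases}1-\lambda,&\lambda\le1/2,\\[2pt] 1/(1+4\lambda^2),&\lambda\ge1/2.\end{cases}
\]
The density $p$ has exactly one local maximum and exactly one local minimum if and only if $\ell\le\sigma_i^2\le1+\lambda$ for all $i$.
\end{corollary}

The proof is in Appendix~\ref{app:sharp}. The upper bound in \eqref{eq:range} is thus sharp except for its endpoint. The lower bound can always be relaxed, because $\ell<1/(1+\lambda)$. For $D=3$ and $\kappa=300$, the lower limit on $\sigma_i$ drops from about $0.1$ to about $0.005$.

\section{Related Work}
\label{sec:related}

Theorems~\ref{thm:zoom} and~\ref{thm:main} are due to Gl\"usenkamp \cite{zlp}. Our formulation adds monotonicity along meridians and specifies the sense of the Gaussian approximation. The route described in \cite{zlp} first computes a Gram determinant for axially symmetric maps (Proposition 3.1 there) and then solves an ODE to find the zoom. The density update of the linear-project step is read off from the known angular Gaussian density. None of these steps is needed here.

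The closest earlier model is the scaled vMF distribution of Scealy and Wood \cite{scealywood}, which is also obtained by stretching and renormalizing a vMF vector. To our recollection, that paper already gives a condition for a unique mode and a normal limit at high concentration. As quoted in \cite{kato}, its density contains $|S^{-1}y|^2$ to the power $-(D-1)/2$. Equation \eqref{eq:lp} gives the power $-D/2$, as for the central angular Gaussian, so we import no formula from there. We did not have access to the proofs in \cite{scealywood} or to the appendix of \cite{zlp}. Our comparison of methods therefore rests on the main text of \cite{zlp}, and is not a line-by-line one.

The individual tools are known. The inverse of $\PZ$ is the probability integral transform of Jupp and Kume \cite[eqs.~(13)--(14)]{juppkume}, whose Proposition 1 gives a homeomorphism that is a diffeomorphism away from a null set. For $D=3$ the zoom is the usual vMF sampler \cite{jakob}. Rezende et al.\ \cite{rezende} show that a map of the height with positive endpoint derivatives causes no singularity in the density update. Appendix~\ref{app:zoom} verifies this endpoint behavior for $h$. The link between star-shaped sets and densities of directions, with the angular Gaussian as a special case, can be found in Kamiya, Takemura and Kuriki \cite{kamiya}. For part (b), the Gaussian limit of the vMF distribution itself is classical \cite{mardiajupp}, and the passage to total variation is Scheff\'e's argument \cite{scheffe}. We know of no earlier statement of the two-sided criterion in Corollary~\ref{cor:sharp}.

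\section{Summary and Discussion}

Both properties of the Kent-like flow can be read from \eqref{eq:key}. Along a meridian, the logarithm of the vMF factor grows at rate $\kappa$, and under \eqref{eq:range} the logarithm of the stretching factor changes at a rate smaller than $\kappa$. This gives the single maximum and minimum. When $\kappa\to\infty$ and $\sigma_i^2/\kappa\to0$, the stretching factor tends to one on the scale where the vMF mass lies, which gives the Gaussian limit.

For the choice $\sigma_1=1/\sigma_2$ on the 2-sphere suggested in \cite{zlp}, Corollary~\ref{cor:sharp} shows that the original constraint is optimal up to its endpoints. Flows with independent $\sigma_i$ can use the wider range.

\begin{thebibliography}{99}

\bibitem{zlp} T.~Gl\"usenkamp. Fisher-Bingham-like normalizing flows on the sphere. arXiv:2510.04762, 2025.

\bibitem{jakob} W.~Jakob. Numerically stable sampling of the von Mises Fisher distribution on $S^2$ (and other tricks). Technical report, 2012.

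\bibitem{juppkume} P.~E.~Jupp and A.~Kume. Measures of goodness of fit obtained by canonical transformations on Riemannian manifolds. arXiv:1811.04866, 2018.

\bibitem{kamiya} H.~Kamiya, A.~Takemura and S.~Kuriki. Star-shaped distributions and their generalizations. arXiv:math/0605600, 2006.

\bibitem{kato} S.~Kato, K.~L.~Hingee, J.~L.~Scealy and A.~T.~A.~Wood. Regression for spherical responses with linear and spherical covariates using a scaled link function. arXiv:2509.06204, 2025.

\bibitem{kent} J.~T.~Kent. The Fisher-Bingham distribution on the sphere. \emph{J. Roy. Statist. Soc. Ser. B} 44 (1982), 71--80.

\bibitem{mardiajupp} K.~V.~Mardia and P.~E.~Jupp. \emph{Directional Statistics}. Wiley, 2000.

\bibitem{dlmf} \emph{NIST Digital Library of Mathematical Functions}. \url{https://dlmf.nist.gov}.

\bibitem{flows} G.~Papamakarios, E.~Nalisnick, D.~J.~Rezende, S.~Mohamed and B.~Lakshminarayanan. Normalizing flows for probabilistic modeling and inference. \emph{J. Mach. Learn. Res.} 22 (2021), no.~57, 1--64.

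\bibitem{rezende} D.~J.~Rezende, G.~Papamakarios, S.~Racani\`ere, M.~S.~Albergo, G.~Kanwar, P.~E.~Shanahan and K.~Cranmer. Normalizing flows on tori and spheres. \emph{Proc. ICML}, PMLR 119 (2020), 8083--8092.

\bibitem{scealywood} J.~L.~Scealy and A.~T.~A.~Wood. Scaled von Mises-Fisher distributions and regression models for paleomagnetic directional data. \emph{J. Amer. Statist. Assoc.} 114 (2019), 1547--1560.

\bibitem{scheffe} H.~Scheff\'e. A useful convergence theorem for probability distributions. \emph{Ann. Math. Statist.} 18 (1947), 434--438.

\bibitem{tyler} D.~E.~Tyler. Statistical analysis for the angular central Gaussian distribution on the sphere. \emph{Biometrika} 74 (1987), 579--589.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:zoom}}
\label{app:zoom}

By \eqref{eq:coords}, under both the uniform and the vMF distribution, $w$ is uniform and independent of $t$. The distribution function of $t$ is $U$ in the first case and $F_\kappa$ in the second. Hence $\PZ$ carries the first distribution to the second.

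The function $h$ is an increasing homeomorphism of $[-1,1]$, smooth with $h'>0$ in the interior. Substituting $s=-1+(1+t)u$ in \eqref{eq:cdf} gives
\[
 F_\kappa(t)=\frac{(1+t)^m}{N_\kappa}\int_0^1u^{m-1}\,e^{\kappa s}(1-s)^{m-1}\,du .
\]
Since $u^{m-1}$ is integrable, this integral is smooth and positive for $t$ in a neighborhood of $-1$. The same is true with $\kappa=0$. So $F_\kappa^{1/m}$ and $U^{1/m}$ extend smoothly across $-1$, each with a simple zero there. From $F_\kappa^{1/m}\circ h=U^{1/m}$ and the inverse function theorem, $h$ is smooth at $-1$ with $h'(-1)>0$. The endpoint $+1$ is handled in the same way, using $1-F_\kappa$ and $1-U$.

It follows that $k(t)=(1-h(t)^2)/(1-t^2)$ extends to a smooth positive function on $[-1,1]$. Therefore
\[
 \PZ(x)=\bigl(\sqrt{k(x_D)}\,x_1,\dots,\sqrt{k(x_D)}\,x_{D-1},\;h(x_D)\bigr)
\]
is smooth on the whole sphere. So is its inverse, which has the same form with $h^{-1}$ in place of $h$. \qed

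\subsection{Proof of Proposition~\ref{prop:lp}}
\label{app:lp}

Define $p$ by \eqref{eq:lp}. For a Borel set $E\subset\Sph^{D-1}$, let $B=\{rx: x\in E,\ 0\le r\le q(x)^{1/D}\}$. In polar coordinates, $\operatorname{vol}B=\frac1D\int_Eq\,d\omega$. The set $AB$ has the same form over $\PLP{A}(E)$, with radius $q(x)^{1/D}|Ax|$ in the direction $\PLP{A}(x)$. Thus $\operatorname{vol}AB=\frac{|\det A|}{D}\int_{\PLP{A}(E)}p\,d\omega$. Since $\operatorname{vol}AB=|\det A|\operatorname{vol}B$, the two integrals are equal. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{(a)} The diffeomorphism $\PLP{S}$ fixes both poles and permutes the meridians, so it suffices to prove the claim for the function $f$ in \eqref{eq:key}. On the meridian $x=x(w,t)$ we have $|Sx|^2=a(1-t^2)+t^2$, where $a=\sum_i\sigma_i^2w_i^2$. As a weighted mean of the $\sigma_i^2$, the number $a$ satisfies the bounds \eqref{eq:range}. Hence
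\begin{equation}\label{eq:slope}
 \frac{\partial\ln f}{\partial t}=\kappa+\frac{D(1-a)\,t}{a(1-t^2)+t^2}\;\ge\;\kappa-\frac{D\,|1-a|}{\min(a,1)}\;=\;\kappa+D-D\max(a,1/a)\;>\;0 .
\end{equation}
So $f$ increases strictly from $-e_D$ to $e_D$ along every meridian, and has no critical point between the poles.

\paragraph{(b)} Write $y=y(z)$. Then $S^{-1}y=(z/\sqrt\kappa,\,y_D)$, and we call its length $r$. Uniformly for bounded $z$,
\[
 y_D^2=1-\sum_i\tau_i^2z_i^2\to1,\qquad r^2=y_D^2+|z|^2/\kappa\to1 .
\]
The preimage $x=S^{-1}y/r$ of $y$ has $|Sx|=1/r$ and $\kappa(1-x_D)=\kappa(r-y_D)/r=|z|^2/\bigl(r(r+y_D)\bigr)$. Thus \eqref{eq:key} reads
\begin{equation}\label{eq:exact}
 \tau_1\cdots\tau_{D-1}\;p(y)=b_\kappa\,r^{-D}\exp\Bigl(-\frac{|z|^2}{r(r+y_D)}\Bigr),\qquad b_\kappa=c_\kappa e^\kappa\kappa^{-m}.
\end{equation}
To find the limit of the constant, put $t=\cos(s/\sqrt\kappa)$ in \eqref{eq:coords}. This gives
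\[
 \frac1{b_\kappa}=\int\!\!\int_0^{\pi\sqrt\kappa}e^{-\kappa(1-\cos(s/\sqrt\kappa))}\bigl(\sqrt\kappa\sin(s/\sqrt\kappa)\bigr)^{D-2}\,ds\,dw
 \;\longrightarrow\;\int\!\!\int_0^\infty e^{-s^2/2}s^{D-2}\,ds\,dw=(2\pi)^m ,
\]
because the integrand is dominated by $e^{-2s^2/\pi^2}s^{D-2}$. Now \eqref{eq:exact} implies \eqref{eq:limit}.

Let $g$ be the density of $(Y_i/\tau_i)_{i<D}$. On the upper hemisphere $d\omega=\tau_1\cdots\tau_{D-1}\,dz/y_D$ with $y_D\le1$. So $g(z)$ is at least the left side of \eqref{eq:limit}, and $\liminf g\ge\varphi$ pointwise. Both $g$ and $\varphi$ integrate to one, so dominated convergence gives
\[
 \int|g-\varphi|\,dz=2\int(\varphi-g)_+\,dz\to0 .
\]
Rescaling the coordinates by the $\tau_i$ does not change total variation distance. \qed

\paragraph{Other tangent coordinates.} Part (b) also holds in geodesic and in gnomonic coordinates. In these, the tangent vector $v=(\tau_iz_i)_i$ represents the point $y(\alpha z)$, with $\alpha=\sin|v|/|v|$ or $\alpha=(1+|v|^2)^{-1/2}$. The area element is $\alpha^{D-2}dv$ or $\alpha^Ddv$, respectively. Since $\alpha\to1$ uniformly for bounded $z$, both \eqref{eq:limit} and the bound $\liminf g\ge\varphi$ carry over.

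\subsection{Proof of Corollary~\ref{cor:sharp}}
\label{app:sharp}

Again we may work with $f$. The first equality in \eqref{eq:slope} holds for all $\sigma_i>0$, so $\partial_t\ln f$ has the sign of
\[
 G_a(t)=\lambda a+(1-a)(\lambda t^2+t).
\]
On $[-1,1]$ the function $\lambda t^2+t$ has range $[-\nu,1+\lambda]$, where $\nu=1-\lambda$ for $\lambda\le1/2$ and $\nu=1/(4\lambda)$ for $\lambda\ge1/2$. Testing the two ends of this range shows that $G_a\ge0$ on $[-1,1]$ if and only if
\[
 \ell=\frac{\nu}{\lambda+\nu}\le a\le1+\lambda .
\]
If all $\sigma_i^2$ lie in this interval, so does every weighted mean $a$. As $G_a$ is a nonzero polynomial, $f$ then increases strictly along every meridian. Its only local maximum is $e_D$ and its only local minimum is $-e_D$.

For the converse, note that $G_a(0)>0$ and that, at fixed height, $f$ is a nondecreasing function of $a$.
\begin{itemize}
\item Suppose $a=\max_i\sigma_i^2>1+\lambda$. Then $G_a(1)<0$, so on a meridian with this value of $a$, the function $f$ has a local maximum at some height in $(0,1)$. This meridian maximizes $f$ at every height, so the point is a local maximum on the sphere.
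\item Suppose $a=\min_i\sigma_i^2<\ell$. Then $G_a$ is negative somewhere in $[-1,0)$, so on a meridian with this value of $a$, the function $f$ has a local minimum at some height in $(-1,0)$. This meridian minimizes $f$ at every height, so the point is a local minimum on the sphere.
\end{itemize}
In either case the symmetry $w\mapsto-w$ produces a second extremum of the same kind. \qed

\end{document}
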